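# ON THE MONOTONICITY OF THE QR ALGORITHM IN UNITARILY INVARIANT NORMS

Claude

*Autonomous unpublished manuscript*

We prove that a QR or Cholesky LR step on a Hermitian matrix, with a shift below the spectrum, never increases the distance to a diagonal matrix with nonincreasing entries, in any unitarily invariant norm. The same holds along the Toda flow. For the operator norm we determine all generalized QR steps with this property: the step generated by a positive function $h$ on an interval has it exactly when $h$ is nondecreasing and both $h$ and $1/h$ are convex.

2020 Mathematics Subject Classification: 15A42, 15A60, 65F15.

**1. Introduction.** The double-bracket flow $Y'=[[N,Y],Y]$ of Brockett [4] preserves the eigenvalues of $Y$ and decreases the Frobenius norm of $Y-N$. Bloch and Iserles [3] asked how much of this survives in other unitarily invariant norms. They proved that the attractive fixed point is locally optimal in the Schatten norms. They also proved that, for $2\times2$ matrices, no unitarily invariant norm of $Y-N$ increases along the flow, and they observed the same behavior numerically for larger matrices.

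For tridiagonal $Y$ and $N=\operatorname{diag}(n,\dots,1)$, the double-bracket flow is the Toda flow [2], a continuous relative of the QR algorithm [6, 15]. In this paper we put the question of Bloch and Iserles to the algorithm itself. Does each step improve the approximation in all unitarily invariant norms at once?

Let $J$ be an open interval, let $h:J\to(0,\infty)$ be any function, and let $Y$ be an $n\times n$ Hermitian matrix with spectrum in $J$. The *step* generated by $h$ is

$$
S_hY=RYR^{-1},\qquad\text{where } h(Y)=R^*R \tag{1.1}
$$

and $R$ is upper triangular with positive diagonal. The matrix $Q=h(Y)^{1/2}R^{-1}$ is unitary and $S_hY=Q^*YQ$. Hence $S_hY$ is Hermitian, with the same eigenvalues as $Y$. Multiplying $h$ by a positive constant does not change the step.

The choice $h(y)=y-s$ gives the Cholesky LR step with shift $s$, which takes $R^*R+sI$ to $RR^*+sI$. The choice $h(y)=(y-s)^2$ gives the QR step with shift $s$. For $h=e^{2tG}$, the matrix $Y(t)=S_hY_0$ solves the *Toda-type flow*

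$$
Y'=[G(Y)_>-G(Y)_<,\,Y],\qquad Y(0)=Y_0, \tag{1.2}
$$

where the subscripts denote strictly upper and strictly lower triangular parts [6, 16]. Here $G(y)=y$ yields the Toda flow, and $G(y)=\log y$ yields the *QR flow*, which passes through the unshifted QR iterates at integer times.

We call a real matrix $N=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ *ordered* if $\lambda_1\ge\dots\ge\lambda_n$. The main example is the ordered matrix $\hat Y$ of eigenvalues of $Y$. For generic positive definite $Y$ it is the limit of the unshifted iterations [17], so that $Y-\hat Y$ is the error of the algorithm.

We recall three elementary features of the maps (1.1). Firstly, they compose according to

$$
S_{h_1h_2}=S_{h_2}S_{h_1}. \tag{1.3}
$$

Indeed, if $h_1(Y)=R_1^*R_1$ and $h_2(R_1YR_1^{-1})=R_2^*R_2$, then $h_1(Y)h_2(Y)=(R_2R_1)^*R_2R_1$.

Secondly, they have a reflection symmetry. Let $F$ reverse the order of the coordinates, and put $\tilde X=-FXF$ and $\tilde h(y)=1/h(-y)$. The Cholesky factor of $\tilde h(\tilde Y)$ is $F(R^*)^{-1}F$, whence

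$$
S_{\tilde h}\tilde Y=\widetilde{S_hY}. \tag{1.4}
$$

Note that $\tilde N$ is ordered whenever $N$ is.

Thirdly, they are descent steps for the Frobenius norm when $h$ is nondecreasing. Let $P_k$ be the projection onto the first $k$ coordinates. If $Y$ has eigenvalues $d_i$ and orthonormal eigenvectors $v_i$, then along (1.2)

$$
\frac{d}{dt}\operatorname{tr}P_kY=\operatorname{tr}\big([P_k,Y]^*[P_k,G(Y)]\big)=\sum_{i,j}|v_i^*P_kv_j|^2(d_i-d_j)\big(G(d_i)-G(d_j)\big). \tag{1.5}
$$

Up to a multiple of $I$, an ordered $N$ is a nonnegative combination of the $P_k$. Thus $\|Y(t)-N\|_F$ is nonincreasing if $G$ is nondecreasing.

Monotonicity of this kind goes back to Deift, Rivera, Tomei and Watkins [7], and to Lagarias [10], who also proved monotonicity of Ritz values along the Toda and QR flows. Related height functions are used for shifted iterations in [11]. These are the closest earlier results known to us.

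To go further, consider the inequality

$$
\|S_hY-N\|\le\|Y-N\|, \tag{1.6}
$$

required for all $n$, all Hermitian $Y$ with spectrum in $J$, and all ordered $N$. We separate three properties of a step.

(1) *Frobenius monotonicity*: (1.6) holds for the Frobenius norm.

(2) *Spectral monotonicity*: (1.6) holds for the operator norm $\|\cdot\|_\infty$.

(3) *Universal monotonicity*: (1.6) holds for every unitarily invariant norm.

In Section 2 we prove a majorization inequality for triangular matrices. It implies universal monotonicity for LR and QR steps with shifts below the spectrum, and for the Toda flow. In Section 3 we characterize spectral monotonicity by the conditions that $h$ be nondecreasing and that $h$ and $1/h$ be convex.

Section 4 shows why the method of (1.5) cannot give these results. Up to the time scale, the Toda flow is the only nontrivial flow (1.2) that is spectrally monotone at all times. In particular, the error of the QR flow can rise between two iterates, although it cannot rise from one iterate to the next. Section 5 relates the results to Lidskii's theorem and the Horn problem.

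**2. Unitarily invariant norms.** For Hermitian $X$ and $Z$, we write $X\le Z$ if $Z-X$ is positive semidefinite, and $X_+$ for the positive part of $X$. Since

$$
\operatorname{tr}X_+=\max_{0\le E\le I}\operatorname{tr}EX, \tag{2.1}
$$

the function $X\mapsto\operatorname{tr}X_+$ is order preserving, subadditive and positively homogeneous.

We write $X\prec Z$ if the eigenvalues of $X$ are majorized by those of $Z$. This means that, for each $k$, the sum of the $k$ largest eigenvalues of $X$ is at most the corresponding sum for $Z$, with equality for $k=n$. We use the following standard facts [1, Chapters II and IV].

(i) If $\operatorname{tr}X=\operatorname{tr}Z$, then $X\prec Z$ if and only if $\operatorname{tr}(X-aI)_+\le\operatorname{tr}(Z-aI)_+$ for all real $a$.

(ii) If $X\prec Z$, then $-X\prec-Z$, and $\|X\|\le\|Z\|$ for every unitarily invariant norm.

(iii) If $X\prec Z$ and $f$ is strictly convex, then $\operatorname{tr}f(X)<\operatorname{tr}f(Z)$, unless $X$ and $Z$ are unitarily similar.

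**THEOREM 2.1.** *For every square upper triangular matrix $R$ and every ordered $N$,*

$$
RR^*-N\prec R^*R-N. \tag{2.2}
$$

**PROOF.** The two sides have equal traces, and $N-aI$ is ordered for every real $a$. By (i) and (ii), it suffices to prove

$$
\operatorname{tr}(N-RR^*)_+\le\operatorname{tr}Z,\qquad Z=(N-R^*R)_+, \tag{2.3}
$$

for every ordered $N$.

Let $m$ be the number of positive diagonal entries of $N$. If $m=0$, the left side vanishes. Otherwise, put $c_k=\lambda_k-\lambda_{k+1}$ for $k<m$, put $c_m=\lambda_m$, and let

$$
D=\operatorname{diag}\big(\lambda_1^{-1/2},\dots,\lambda_m^{-1/2},0,\dots,0\big).
$$

The $c_k$ are nonnegative, and

$$
\sum_{k=1}^m c_kP_k=N_+,\qquad \sum_{k=1}^m c_kDP_kD=P_m. \tag{2.4}
$$

Set $A_k=RDP_k$ for $k\le m$. By (2.4),

$$
N-RR^*\le N_+-RP_mR^*=\sum_{k=1}^m c_k(P_k-A_kA_k^*). \tag{2.5}
$$

Because $RD$ is upper triangular, $A_k$ vanishes outside its leading $k\times k$ block. Consequently $P_k-A_kA_k^*$ has the same eigenvalues as

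$$
P_k-A_k^*A_k=P_kD(N-R^*R)DP_k\le P_kDZDP_k. \tag{2.6}
$$

The last matrix is positive semidefinite. Combining (2.1) with (2.4)–(2.6), we obtain

$$
\operatorname{tr}(N-RR^*)_+\le\sum_{k=1}^m c_k\operatorname{tr}(P_k-A_k^*A_k)_+\le\sum_{k=1}^m c_k\operatorname{tr}(DP_kDZ)=\operatorname{tr}P_mZ\le\operatorname{tr}Z.
$$

This is (2.3). $\square$

The general device of deriving a contraction from positivity and conservation of trace is familiar from the Crandall–Tartar lemma [5] and from the proof of Lidskii's theorem by Li and Mathias [12]. Here it is the decomposition (2.5) that makes the device applicable.

**THEOREM 2.2.** *Let*

$$
h(y)=e^{\gamma y}\,\frac{\prod_{i=1}^{k}(y-a_i)}{\prod_{j=1}^{l}(b_j-y)},\qquad \gamma\ge0,\quad a_i\le\inf J,\quad b_j\ge\sup J, \tag{2.7}
$$

*where either product may be empty. Then $S_hY-N\prec Y-N$ for every Hermitian $Y$ with spectrum in $J$ and every ordered $N$. In particular, $S_h$ is universally monotone.*

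**PROOF.** For $h(y)=y-a$, apply Theorem 2.1 to $R^*R=Y-aI$ and the ordered matrix $N-aI$. For $h(y)=1/(b-y)$ we have $\tilde h(y)=y+b$, so the claim follows from the first case and (1.4). By (1.3), it holds for products of such factors.

For fixed $Y$ and large $m$, the function $1+\gamma y/m$ is positive on the spectrum of $Y$. The claim therefore holds for $(1+\gamma y/m)^m$. It passes to the limit $e^{\gamma y}$ by continuity of the Cholesky factor. A last application of (1.3) completes the proof. $\square$

We now state the consequence for the algorithms.

**THEOREM 2.3.** *Let $Y_0$ be Hermitian, and let each $Y_{k+1}$ be obtained from $Y_k$ by a QR or Cholesky LR step whose shift $s_k$ is smaller than the least eigenvalue of $Y_0$. Then, for every ordered $N$,*

$$
Y_{k+1}-N\prec Y_k-N,\qquad k=0,1,\dots. \tag{2.8}
$$

*In particular, the error $\|Y_k-\hat Y\|$ is nonincreasing in every unitarily invariant norm. If $N$ has distinct diagonal entries and $Y_k$ is not diagonal, then $\|Y_{k+1}-N\|_p<\|Y_k-N\|_p$ for every Schatten $p$-norm with $1<p<\infty$.*

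**PROOF.** Relation (2.8) is a case of Theorem 2.2. By (1.3), the QR step consists of two LR steps, so it is enough to prove strictness for the latter. If $Y_k-s_kI=R^*R$, then

$$
\|Y_k-N\|_F^2-\|Y_{k+1}-N\|_F^2=2\operatorname{tr}N(RR^*-R^*R)=2\sum_{i<j}(\lambda_i-\lambda_j)|R_{ij}|^2. \tag{2.9}
$$

This is positive under the stated assumptions, so the two sides of (2.8) are not unitarily similar. Now use (iii) with $f(x)=|x|^p$. $\square$

The theorem covers the unshifted QR algorithm on positive definite matrices. In exact arithmetic it also covers the dqds transform [8], which is the tridiagonal LR step, when the shift lies below the spectrum. Other sign conventions in the QR factorization conjugate the iterates by diagonal unitary matrices, and so do not affect (2.8).

For an arbitrary real shift $s$ that is not an eigenvalue, the QR step favors the order of $|d_i-s|$ rather than that of $d_i$, and (2.8) can fail. However, $|Y_k-sI|$ then undergoes an unshifted QR step with the same factor $R$. Theorem 2.3 thus gives, for every ordered $N$,

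$$
|Y_{k+1}-sI|-N\prec|Y_k-sI|-N. \tag{2.10}
$$

**3. Monotonicity in the operator norm.** The bound $\|Y-N\|_\infty\le r$ means that $N-rI\le Y\le N+rI$. We therefore begin by determining which steps preserve a one-sided bound. No regularity of $h$ is assumed, and the answer involves ordinary convexity rather than operator convexity.

**THEOREM 3.1.** *For $h:J\to(0,\infty)$, the following are equivalent.*

(a) *The function $h$ is nondecreasing and convex.*

(b) *For every Hermitian $Y$ with spectrum in $J$ and every ordered $N$, the inequality $Y\ge N$ implies $S_hY\ge N$.*

(c) *The implication in* (b) *holds for real $3\times3$ matrices.*

Although $S_hY$ depends nonlinearly on $h$, statement (b) follows from an inequality that is linear in $h$.

**LEMMA 3.2.** *Let $Y\ge N=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with all $\lambda_i>0$. Let $h$ be nonnegative, nondecreasing and convex on an interval containing the spectrum of $Y$. Suppose that $\xi:(0,\infty)\to\mathbb C^n$ is a step function with $\xi_i(\nu)=0$ for $\nu\ge\lambda_i$. Then*

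$$
\int_0^\infty\xi^*h(Y)\xi\,d\nu\ \ge\ x^*h(Y)Y^{-1}x,\qquad x=\int_0^\infty\xi\,d\nu. \tag{3.1}
$$

**PROOF.** Interpolate $h$ linearly between consecutive eigenvalues of $Y$. The slopes are nonnegative and nondecreasing. Hence, on the spectrum, $h$ is a nonnegative combination of the constant $1$ and functions $(y-b)_+$ with $b>0$. It suffices to treat these functions.

The support condition and the Cauchy–Schwarz inequality give, for every $b\ge0$,

$$
\Big|\int_b^\infty\xi_i\,d\nu\Big|^2\le(\lambda_i-b)\int_b^\infty|\xi_i|^2\,d\nu, \tag{3.2}
$$

where both sides vanish if $\lambda_i\le b$. Taking $b=0$, we find that

$$
\int_0^\infty\xi^*\xi\,d\nu\ge x^*N^{-1}x\ge x^*Y^{-1}x.
$$

This settles the constant function.

Now let $b>0$ and $H=(Y-bI)_+$. Write $x=u+v$, where $u=\int_0^b\xi\,d\nu$ and $v=\int_b^\infty\xi\,d\nu$. On $(0,b)$ we use $H\ge0$ and the Cauchy–Schwarz inequality. On $(b,\infty)$ we use $H\ge Y-bI\ge N-bI$ and (3.2). The outcome is

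$$
\int_0^\infty\xi^*H\xi\,d\nu\ge b^{-1}u^*Hu+v^*v. \tag{3.3}
$$

Let $\alpha$ and $\beta$ be corresponding coordinates of $u$ and $v$ in an orthonormal eigenbasis of $Y$, belonging to an eigenvalue $d$. If $d>b$, then

$$
\frac{d-b}{b}|\alpha|^2+|\beta|^2\ge\frac{|\alpha+\beta|^2}{b/(d-b)+1}=\frac{d-b}{d}|\alpha+\beta|^2. \tag{3.4}
$$

If $d\le b$, the coordinate contributes nothing to $x^*HY^{-1}x$. Summing over the eigenbasis, we see that the right side of (3.3) is at least $x^*HY^{-1}x$. $\square$

**PROOF OF THEOREM 3.1.** Assume (a), and let $Y\ge N$. After adding the same multiple of $I$ to $Y$ and $N$ and translating $h$, we may suppose that $N$ is positive definite. Let $P(\nu)$ project onto the coordinates with $\lambda_i>\nu$, so that $\int_0^\infty P(\nu)\,d\nu=N$.

Since $N$ is ordered, the range of $P(\nu)$ is invariant under upper triangular matrices. For any vector $w$, we may therefore apply Lemma 3.2 to

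$$
\xi(\nu)=R^{-1}P(\nu)w,\qquad x=R^{-1}Nw,
$$

where $h(Y)=R^*R$. Inequality (3.1) becomes

$$
w^*Nw\ge w^*N(S_hY)^{-1}Nw. \tag{3.5}
$$

Thus $(S_hY)^{-1}\le N^{-1}$, that is, $S_hY\ge N$. This proves (b), which clearly implies (c).

Now assume (c). Let $Y$ be real symmetric of order three, with spectrum in $J$, and suppose that its leading block of order $m\in\{1,2\}$ is an ordered matrix $M$. Given $\varepsilon>0$, a Schur complement shows that $Y\ge(M-\varepsilon I)\oplus(-LI)$ for large $L$, and the right side is then ordered. Applying (c) and letting $\varepsilon\downarrow0$, we obtain

$$
(S_hY)_{[m]}\ge M, \tag{3.6}
$$

where the subscript denotes the leading block. Below, $H=h(Y)=R^{\top}R$.

Take $d_1>d_2$ in $J$, and let

$$
Y=\frac12\begin{bmatrix}d_1+d_2&d_1-d_2\\ d_1-d_2&d_1+d_2\end{bmatrix}\oplus[d_1].
$$

Then

$$
(S_hY)_{11}=\frac{(HY)_{11}}{H_{11}}=\frac{d_1h(d_1)+d_2h(d_2)}{h(d_1)+h(d_2)}. \tag{3.7}
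$$

By (3.6), this is at least $(d_1+d_2)/2$. Hence $h(d_1)\ge h(d_2)$, and $h$ is nondecreasing.

Next take $d_1>\lambda_1>d_2>\lambda_2>d_3$ in $J$, and let

$$
Y=\begin{bmatrix}\lambda_1&0&b_1\\0&\lambda_2&b_2\\b_1&b_2&c\end{bmatrix},\qquad
b_i^2=-\frac{\prod_{k=1}^3(\lambda_i-d_k)}{\lambda_i-\lambda_{3-i}}, \tag{3.8}
$$

with $b_i>0$ and $c=d_1+d_2+d_3-\lambda_1-\lambda_2$. Its eigenvalues are $d_1,d_2,d_3$, as one checks from the trace and the values of the characteristic polynomial at $\lambda_1$ and $\lambda_2$. Replacing $h$ by its quadratic interpolant at these eigenvalues gives

$$
H_{12}=b_1b_2\,h[d_1,d_2,d_3], \tag{3.9}
$$

where the last factor is the second divided difference. To prove convexity, it remains to show that $H_{12}\ge0$.

Write $Y=\operatorname{diag}(\lambda_1,\lambda_2,c)+be_3^{\top}+e_3b^{\top}$, where $b=(b_1,b_2,0)^{\top}$. Computing the entries of $RYR^{-1}$ on and below the diagonal, and using symmetry, we find

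$$
(S_hY)_{[2]}-\operatorname{diag}(\lambda_1,\lambda_2)=\begin{bmatrix}p_1q_1&p_2q_1\\p_2q_1&p_2q_2\end{bmatrix}, \tag{3.10}
$$

where

$$
p_i=R_{i3},\qquad q_1=\frac{b_1}{R_{11}},\qquad q_2=\frac{b_2-R_{12}q_1}{R_{22}}.
$$

Moreover, $H_{13}=R_{11}p_1$ and $H_{23}=R_{12}p_1+R_{22}p_2$. Together with the $(1,2)$ entry of $HY=YH$, this yields

$$
R_{11}R_{22}(p_1q_2-p_2q_1)=H_{13}b_2-H_{23}b_1=(\lambda_1-\lambda_2)H_{12}. \tag{3.11}
$$

Suppose that $H_{12}<0$. Then $R_{12}<0$, so $q_1,q_2>0$. The matrix (3.10) is positive semidefinite by (3.6), whence $p_1\ge0$. By (3.11), $p_2q_1>p_1q_2\ge0$. Its determinant $p_2q_1(p_1q_2-p_2q_1)$ is therefore negative, a contradiction. Thus $H_{12}\ge0$, and (a) follows. $\square$

The reflection (1.4) turns Theorem 3.1 into a statement about upper bounds. The implication

$$
Y\le N\ \Longrightarrow\ S_hY\le N \tag{3.12}
$$

holds for all $Y$ with spectrum in $J$ and all ordered $N$ if and only if $h$ is nondecreasing and $1/h$ is convex. Again, real $3\times3$ matrices suffice for necessity.

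**THEOREM 3.3.** *The step $S_h$ is spectrally monotone if and only if $h$ is nondecreasing and both $h$ and $1/h$ are convex on $J$. These conditions are already necessary for (1.6) to hold in the operator norm for real $3\times3$ matrices.*

**PROOF.** If the conditions hold, put $r=\|Y-N\|_\infty$. By Theorem 3.1 and (3.12), the step preserves both inequalities in $N-rI\le Y\le N+rI$.

Conversely, suppose that (1.6) holds in the operator norm for real $3\times3$ matrices, and consider such matrices with $Y\ge N$. With the same choice of $r$, we have $\|Y-(N+rI)\|_\infty\le r$. Therefore $\|S_hY-(N+rI)\|_\infty\le r$, and so $S_hY\ge N$. The same argument with $N-rI$ gives (3.12). The conditions now follow from Theorem 3.1 and its reflection. $\square$

For twice differentiable $h$, the criterion reads

$$
(\log h)'\ge0,\qquad|(\log h)''|\le\big((\log h)'\big)^2. \tag{3.13}
$$

The Cholesky LR step attains equality in the second condition at every point.

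**4. Further remarks on flows and on general norms.** By (1.5), every nondecreasing $G$ produces a descent flow for the Frobenius norm. The operator norm leaves essentially one choice.

**THEOREM 4.1.** *For $G:J\to\mathbb R$, the following are equivalent.*

(a) *Along every solution of (1.2) with spectrum in $J$, and for every ordered $N$, all unitarily invariant norms of $Y(t)-N$ are nonincreasing.*

(b) *The same is true of the operator norm.*

(c) *$G(y)=\gamma y+\delta$ for real constants $\gamma\ge0$ and $\delta$.*

**PROOF.** Theorem 2.2 and (1.3) show that (c) implies (a), and (a) includes (b). Under (b), Theorem 3.3 shows that $G$ is nondecreasing and that both functions $(e^{\pm2tG}-1)/(2t)$ are convex for each $t>0$. Their pointwise limits as $t\downarrow0$ are $\pm G$. Thus $G$ is both convex and concave, which gives (c). $\square$

The QR flow is therefore not spectrally monotone at all times. The next theorem identifies how long one must wait before the operator norm is guaranteed not to exceed its initial value. It also shows that no waiting is needed for a logarithmic relative error.

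**THEOREM 4.2.** *Let $Y(t)$ be the QR flow with a positive definite initial value $Y_0$.*

(a) *If $t\ge1/2$, then $\|Y(t)-N\|_\infty\le\|Y_0-N\|_\infty$ for every ordered $N$.*

(b) *For each $t\in(0,1/2)$, there is a real positive definite $Y_0$ of order six such that $\|Y(t)-\hat Y\|_\infty>\|Y_0-\hat Y\|_\infty$.*

(c) *For every positive definite ordered $N$, all unitarily invariant norms of $\log\big(N^{-1/2}Y(t)N^{-1/2}\big)$ are nonincreasing for $t\ge0$.*

**PROOF.** We have $Y(t)=S_hY_0$ with $h(y)=y^{2t}$. For $t>0$, this function is increasing and $1/h$ is convex, while $h$ is convex exactly when $t\ge1/2$. Part (a) follows from Theorem 3.3.

If $0<t<1/2$, Theorem 3.1 provides a real positive definite $A$ of order three and an ordered $M$ with $A\ge M$ but $S_hA\not\ge M$. By the minimax principle, $\hat A\ge M$. For large $r$, put

$$
Y_0=A\oplus(M+rI),\qquad\text{so that}\quad\hat Y=(M+rI)\oplus\hat A. \tag{4.1}
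$$

Then $Y_0$ is positive definite, and

$$
Y_0-\hat Y=(A-M-rI)\oplus\big(rI-(\hat A-M)\big)
$$

has operator norm at most $r$. The first block of $Y(t)-\hat Y$ is $S_hA-M-rI$, which has an eigenvalue below $-r$. This proves (b).

For (c), let $C_k(X)$ be the $k$th compound matrix of $X$. Arrange its index sets $\alpha$ by decreasing value of $\prod_{i\in\alpha}\lambda_i$, breaking ties lexicographically. Then $C_k(N)$ is ordered. A minor of $R$ with rows $\alpha$ and columns $\beta$ vanishes unless $\alpha\le\beta$ componentwise, so $C_k(R)$ is upper triangular with positive diagonal. Since $h$ is a power, $h(C_k(Y_0))=C_k(R)^*C_k(R)$. It follows that

$$
S_hC_k(Y_0)=C_k(Y(t)). \tag{4.2}
$$

Let $\rho$ be the product of the $k$ largest eigenvalues of $N^{-1/2}Y_0N^{-1/2}$. Then $C_k(Y_0)\le\rho\,C_k(N)$, and (3.12) gives $C_k(Y(t))\le\rho\,C_k(N)$. Thus the corresponding product for $Y(t)$ is at most $\rho$, with equality for $k=n$. Taking logarithms yields majorization. By (1.3), the argument applies from any starting time. $\square$

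For $n=3$, Theorem 3.3 characterizes monotonicity in all unitarily invariant norms together. Under its conditions, Theorem 3.1 and (3.12) show that the least eigenvalue of $Y-N$ does not decrease and the greatest does not increase. The trace is fixed, and in order three these facts amount to majorization.

For general $n$, the universally monotone steps include those of Theorem 2.2 and are contained among those of Theorem 3.3. We have not determined whether every spectrally monotone step is universally monotone. The functions $h(y)=y^p$ with noninteger $p>1$ are a natural test case.

**5. Conclusions and relationship to the Horn problem.** Bloch and Iserles [3] conjectured that $\hat Y$ minimizes every unitarily invariant distance from the isospectral orbit to an ordered $N$. This statement about the endpoint is Mirsky's inequality [14], a consequence of Lidskii's relation $\hat Y-N\prec Y_0-N$ [13], and we claim no novelty for it.

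Theorem 2.3 refines Lidskii's relation into a chain. For positive definite $Y_0$, the unshifted QR iterates satisfy

$$
Y_0-N\ \succ\ Y_1-N\ \succ\ Y_2-N\ \succ\ \cdots\ \succ\ \hat Y-N. \tag{5.1}
$$

Section 2 does not use Lidskii's theorem, so it also gives a proof of it. The iterates converge to $\hat Y$ for a dense set of positive definite initial values, and continuity and translation cover all Hermitian matrices.

The possible spectra of $Y-N$, as $Y$ ranges over the orbit, form the polytope described by the Horn inequalities [9]. Those inequalities depend only on the spectra of $Y$ and $N$. They are thus the same for every iterate and do not compare one iterate with the next. Relation (5.1) supplies this comparison: the QR algorithm moves through the Horn polytope monotonically in the majorization order, simultaneously for every ordered $N$.

## REFERENCES

[1] R. Bhatia, *Matrix Analysis*, Graduate Texts in Mathematics, vol. 169, Springer, New York, 1997.

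[2] A. M. Bloch, *Steepest descent, linear programming, and Hamiltonian flows*, Contemp. Math. **114** (1990), 77–88.

[3] A. M. Bloch and A. Iserles, *On the optimality of double-bracket flows*, Int. J. Math. Math. Sci. **2004** (2004), no. 62, 3301–3319.

[4] R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl. **146** (1991), 79–91.

[5] M. G. Crandall and L. Tartar, *Some relations between nonexpansive and order preserving mappings*, Proc. Amer. Math. Soc. **78** (1980), 385–390.

[6] P. Deift, T. Nanda, and C. Tomei, *Ordinary differential equations and the symmetric eigenvalue problem*, SIAM J. Numer. Anal. **20** (1983), 1–22.

[7] P. A. Deift, S. Rivera, C. Tomei, and D. S. Watkins, *A monotonicity property for Toda-type flows*, SIAM J. Matrix Anal. Appl. **12** (1991), 463–468.

[8] K. V. Fernando and B. N. Parlett, *Accurate singular values and differential qd algorithms*, Numer. Math. **67** (1994), 191–229.

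[9] W. Fulton, *Eigenvalues, invariant factors, highest weights, and Schubert calculus*, Bull. Amer. Math. Soc. (N.S.) **37** (2000), 209–249.

[10] J. Lagarias, *Monotonicity properties of the Toda flow, the QR-flow, and subspace iteration*, SIAM J. Matrix Anal. Appl. **12** (1991), 449–462.

[11] R. S. Leite, N. C. Saldanha, and C. Tomei, *Dynamics of the symmetric eigenvalue problem with shift strategies*, arXiv:1108.6030.

[12] C.-K. Li and R. Mathias, *The Lidskii–Mirsky–Wielandt theorem – additive and multiplicative versions*, Numer. Math. **81** (1999), 377–413.

[13] V. B. Lidskii, *On the characteristic numbers of the sum and product of symmetric matrices*, Dokl. Akad. Nauk SSSR **75** (1950), 769–772.

[14] L. Mirsky, *Symmetric gauge functions and unitarily invariant norms*, Quart. J. Math. Oxford Ser. (2) **11** (1960), 50–59.

[15] W. W. Symes, *The QR algorithm and scattering for the finite nonperiodic Toda lattice*, Phys. D **4** (1982), 275–280.

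[16] C. Tomei, *The Toda lattice, old and new*, arXiv:1508.03229.

[17] J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.
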